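# A Short Optimality Proof for the Paired Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the paired assignment problem each agent takes at most one task, and a task is completed once it has two agents. Melkonian showed that an assignment which is optimal for the LP-relaxation, and in which no valid path joins two incomplete tasks, completes as many tasks as possible. We prove this by decomposing one symmetric difference into trails whose gains add up, with no induction, auxiliary graph or matching theorem. Valid paths may revisit a completed task, and an example shows that this is necessary. We also give short proofs of the two supporting theorems, so the correctness of Melkonian's algorithm is established from first principles.

## Keywords

Paired Assignment, Half-Integrality, Augmenting Paths, Trail Decomposition

## 1. Introduction

### 1.1. Problem Definition

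Let $G=(\mathcal P\cup\mathcal J,\mathcal E)$ be a finite bipartite graph on a set $\mathcal P$ of agents and a set $\mathcal J$ of tasks. An edge $pj\in\mathcal E$, also called an arc, records that $p$ is qualified for $j$. The paired assignment problem [1] is the integer program (IP):

$$\max \sum_{j} y_j \tag{1}$$

$$\text{s.t.}\quad \sum_{j:\,pj\in\mathcal E}x_{pj}\le 1\quad (p\in\mathcal P), \tag{2}$$

$$\sum_{p:\,pj\in\mathcal E}x_{pj}\ge 2y_j\quad (j\in\mathcal J), \tag{3}$$

$$x_{pj},\,y_j\in\{0,1\}. \tag{4}$$

In its relaxation (LP), all variables range over $[0,1]$.

### 1.2. Applications

The model arose in work on circuit reduction [2]. It also describes staffing projects that need two people, opening facilities that need two customers, and providing tour groups with two guides [1].

### 1.3. Literature Review

Melkonian [1] solves (IP) by taking a half-integral optimum of (LP) and moving agents along *valid paths* until none remains. His main theorem [1, Theorem 3] says that the outcome is optimal. His proof, the only earlier one known to us, is an induction on the number of tasks with three levels of cases.

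The problem is also a general factor problem, with degrees $\{0,1\}$ allowed at agents and $\{0,2\}$ at tasks. Such constraints reduce to nonbipartite matching by gadgets ([3] [4]), and a weighted version is solved through $f$-factors in [5, Theorem 4]. These results give other algorithms and do not address valid paths.

Comparing a solution with a better one through their symmetric difference is the standard proof of Berge's augmenting path theorem [6]. The work closest to ours in method is that of Dudycz and Paluch [7, Section 3], simplified by Kobayashi [8]. They split the difference of two general factors into alternating paths and then chain these paths together. Our trails are an elementary instance of that idea. The perturbation in Section 2 is the usual integrality argument for network flows [9].

### 1.4. Our Results

We give a short direct proof of [1, Theorem 3], under the same hypothesis that the assignment is optimal for (LP). The point is to choose the trails so that *the number of agents at each task is changed by at most one trail*. Then some single trail gains a completed task, and LP-optimality forces both of its ends to be incomplete tasks.

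We also reprove Theorems 1 and 2 of [1], keeping their numbers. None of our proofs relies on a cited result. The definition of a valid path in [1] is silent about repetitions, so we make their treatment explicit in Section 3. The procedure for finding valid paths and its running time are not part of the three theorems, and we do not treat them.

### 1.5. Outline of Paper

Section 2 proves half-integrality. Section 3 defines valid paths and shows that they improve an assignment. Section 4 proves the main theorem, and Section 5 comments on extensions.

## 2. Basic Solutions of the LP-Relaxation

**Theorem 1** *In every basic feasible solution of (LP), all $x_{pj}$ and all $2y_j$ are integers.*

**Proof:** Add a node $r$. Send flow $\sum_j x_{pj}$ along an arc $r\to p$ and flow $x_{pj}$ along $p\to j$. Send flows $2y_j$ and $\sum_p x_{pj}-2y_j$ along two parallel arcs $j\to r$. This linearly identifies the feasible points of (LP) with the circulations whose values on these four kinds of arcs lie in $[0,1]$, $[0,1]$, $[0,2]$ and $[0,\infty)$, respectively.

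By flow conservation, no node meets exactly one arc of fractional flow. So if there are fractional arcs, they contain a cycle, ignoring directions. As the bounds are integers, a small amount $\varepsilon>0$ can be pushed around this cycle in either direction. The given point is then the midpoint of two other feasible points, so it is not basic. $\square$

## 3. Completing More Tasks by Reassignment

For $S\subseteq\mathcal E$, let $d_S(u)$ be the number of arcs of $S$ at the node $u$, called the *load* of $u$.

**Definition 1** A set $S\subseteq\mathcal E$ is an **assignment** if every agent has load at most 1. A task is **unassigned**, **incomplete** or **completed** according as its load is $0$, $1$ or at least $2$.

Write $c(S)$ and $i(S)$ for the numbers of completed and incomplete tasks. Solving (IP) means maximizing $c(S)$. When $x$ is the incidence vector of $S$, the best choice of $y$ in (LP) has value

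$$v(S)=\tfrac12\sum_{j}\min\{d_S(j),2\}=c(S)+\tfrac12\, i(S). \tag{5}$$

We call $S$ **LP-optimal** if $v(S)$ is the optimal value of (LP). By Theorem 1, every optimal basic solution gives such an assignment.

As in [1], arcs in $S$ are **red** and all other arcs are **blue**. *Recoloring* a set $W$ of arcs replaces $S$ by the symmetric difference $S\triangle W$. A *trail* is a walk in the undirected graph $G$ that repeats no arc. Two examples show which repetitions of nodes should be allowed when we recolor a trail.

**Example 1.** Take agents $a,b,p,q$ and tasks $I,K,C,U$. Let the red arcs be $pI,qK,aC,bC$ and the blue arcs be $pC,qC,aU,bU$. This assignment has $v=2=|\mathcal P|/2$, so it is LP-optimal. It completes one task. Recoloring the trail
$$I,\,p,\,C,\,a,\,U,\,b,\,C,\,q,\,K$$
completes two. The only route from $I$ to $K$ without a repeated node is $I,p,C,q,K$, and recoloring it gains nothing. So a second visit to a completed task must be allowed, as it is in the search procedure of [1].

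**Example 2.** Replace the blue arcs $pC,qC$ by $pU,qU$. Recoloring $I,p,U,a,C,b,U,q,K$ puts all four agents on $U$. This leaves one completed task and no incomplete one, although two tasks can be completed. So a second visit to an unassigned task must be excluded.

**Definition 2** A **valid path** is a trail between two distinct incomplete tasks that passes through each of its agents along one red and one blue arc, and satisfies the following conditions.

- **(V1)** No incomplete task occurs in its interior.
- **(V2)** If it passes through a task along two blue arcs, then that task is unassigned and is visited only once.

For trails without repeated nodes this is exactly [1, Definition 3]. Moreover, every path that is valid in our sense meets the conditions of that definition. Hence the hypothesis "there is no valid path" in Theorem 3 below asks no more than it does in [1].

**Theorem 2** *Recoloring a valid path of an assignment $S$ gives an assignment $S'$ with $v(S')\ge v(S)$ and $c(S')\ge c(S)+1$. If $S$ is LP-optimal, equality holds in both.*

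**Proof:** Each agent on the path moves from one task to another. So $S'$ is an assignment, and the changes $\delta_j=d_{S'}(j)-d_S(j)$ sum to zero over the tasks. A task on the path is one of the following:

- an end, with $\delta_j=\pm1$;
- an unassigned task, with $\delta_j=2$ by (V2);
- a completed task, with $\delta_j\in\{0,-2,-4,\dots\}$ by (V2).

In each case $\min\{d(j),2\}$ changes by at least $\delta_j$, and summing gives $v(S')\ge v(S)$. The indicator of being completed changes by $(\delta_j+1)/2$ at each of the two ends and by at least $\delta_j/2$ elsewhere. Summing gives $c(S')\ge c(S)+1$.

If $S$ is LP-optimal, then $v(S')=v(S)$. Since $i(S')\ge i(S)-2$ by (V1), Equation (5) gives $c(S')\le c(S)+1$. $\square$

## 4. The Algorithm and Its Optimality

**Algorithm 4.1** (Melkonian [1]) Start with the assignment given by an optimal basic solution of (LP). As long as the current assignment has a valid path, recolor one. Output the final assignment and its completed tasks.

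### 4.1. Optimality of the Output

**Theorem 3** *An LP-optimal assignment with no valid path completes the maximum possible number of tasks. Consequently, Algorithm 4.1 solves (IP), whichever valid paths it chooses.*

**Proof:** Let $S$ be LP-optimal and let $T$ be an assignment with $c(T)>c(S)$. We find a valid path for $S$.

We may assume that all loads in $S$ and $T$ are at most 2. Indeed, deleting surplus arcs changes the status of no task. A valid path for the reduced $S$ is also valid for the original, because every agent on it has kept its red arc.

*Linking the arcs.* At each node $u$, link the arcs of $S\triangle T$ into as many disjoint red-blue pairs as possible. The *leftover* arcs at $u$ all have one color, and there are $|d_T(u)-d_S(u)|\le2$ of them. If there are two, link them to each other. Each arc now has at most one link at each end, so following the links partitions $S\triangle T$ into open and closed trails.

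Recoloring a red-blue pair at $u$ does not change the load of $u$, and the leftover arcs at $u$, if any, lie on a single trail. Hence, for every trail $W$ of the partition,

$$d_{S\triangle W}(u)=\begin{cases}d_T(u)&\text{if $W$ contains an arc left over at $u$,}\\ d_S(u)&\text{otherwise.}\end{cases} \tag{6}$$

*Choosing a trail.* By (6), each $S\triangle W$ is an assignment. Each task with $d_T(j)\ne d_S(j)$ undergoes its whole change on exactly one trail, so

$$\sum_W\bigl(c(S\triangle W)-c(S)\bigr)=c(T)-c(S)>0. \tag{7}$$

Fix a trail $W$ whose recoloring increases $c$. As $S$ is LP-optimal, $c+\frac12 i$ cannot increase, so $i$ drops by at least 2. Thus $W$ changes the loads of two distinct incomplete tasks. At each of them the load goes from 1 to 0 or 2, so exactly one arc is left over there. That arc lies on $W$ and has no link at the task. These two tasks are therefore the ends of $W$.

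*Checking validity.* Every agent on $W$ is interior, and it is passed along a red-blue pair because it has at most one arc in each of $S$ and $T$. Two blue arcs are linked at a task $j$ only if $d_S(j)=0$ and $d_T(j)=2$. Then $j$ is unassigned and meets no other arc of $S\triangle T$, so (V2) holds.

Take a shortest segment of $W$ joining two distinct incomplete tasks. It inherits these properties. It also satisfies (V1), since an interior incomplete task would differ from one of the ends and give a shorter such segment. So this segment is a valid path, which proves the first assertion.

The algorithm starts with an LP-optimal assignment by Theorem 1. By Theorem 2, each recoloring preserves LP-optimality and completes one more task. The algorithm therefore stops, and the first assertion applies to its output. $\square$

### 4.2. Comparison with Other Proofs

The induction in [1] deletes a task and two agents. It branches on the status of that task, on the statuses of the tasks that lose the agents, and on whether new valid paths appear. In each branch it must recover both LP-optimality and the absence of valid paths. Identity (7) replaces all of this.

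Another route uses a folklore gadget in the spirit of [3] [4], which replaces each task by two adjacent copies. To obtain Theorem 3 this way, one translates assignments into matchings and relates their sizes, applies Berge's theorem, excludes augmenting paths that end at an agent, and translates the path back into $G$. Berge's theorem itself is proved by decomposing a symmetric difference. Our proof makes that one decomposition directly in $G$. It needs neither translation, and the single inequality $v(S\triangle W)\le v(S)$ identifies both ends of the trail.

## 5. Future Directions

Identity (7) persists when tasks carry weights, but the step that locates the ends of $W$ uses equal weights. One may ask for the most restrictive notion of valid path that still certifies optimality in the weighted problem.

The proof also shows where the number two matters: two leftover arcs fit into one link, whereas three do not. When tasks need three agents the problem is NP-hard [5, proof of Theorem 2], so an efficiently testable criterion can be expected only for restricted classes of graphs.
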